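# Exact Control Variate-based Sampling for Topic Models at the Rate of the Full-Data Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient samplers for latent Dirichlet allocation avoid repeated passes through the corpus, but they do not target the posterior. This paper constructs a control variate-based Markov chain that targets the posterior of the $K$ topics exactly. For every corpus and every symmetric Dirichlet prior, however sparse, one sweep of the chain is worth an absolute constant fraction of a full-data Gibbs iteration, in Dirichlet form and in asymptotic variance. We measure cost in reads, where a read evaluates the likelihood of one document and its derivatives exactly. For any corpus of $N$ words from a vocabulary of size $W$, control variates of order $q$ need $KW\{1+N/(KW)\}^{1/(q+1)}$ expected reads per sweep, at stationarity and after one initial pass. This holds up to logarithms and a factor that, for fixed $q$, is polynomial in the document length and in the reciprocal of the Dirichlet parameter of the topic proportions. No concentration, identifiability or log-concavity is assumed. For documents of length at least three drawn from a fixed model with linearly independent topics, first-order control variates need only $O(\log^4N)$ reads per sweep.

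## 1 Introduction

Many models for discrete data have parameters in the probability simplex
$$\Delta_W=\Big\{(x_1,\ldots,x_W):x_w\ge0,\ \sum_wx_w=1\Big\}.$$
In latent Dirichlet allocation (Blei et al., 2003), each of $K$ topics is such a vector. The topics have a Dirichlet posterior once every word has been assigned to a topic, so a Gibbs sampler is available, but each of its iterations visits the whole corpus. Patterson and Teh (2013) replaced these visits by minibatches in a Riemannian Langevin diffusion. Baker et al. (2018) removed the discretization error, which is most harmful for sparse topics, by using the Cox–Ingersoll–Ross process. Barile and Nemeth (2024) then added control variates, aiming for the accuracy of a full-data sampler at a small fraction of its cost. Their chain is still biased, and their analysis covers a fixed gamma target. In the topic model the control variate depends on latent assignments and must be recomputed as the chain moves, which that analysis does not cover. Recent work on stochastic mirror Langevin algorithms (Tong et al., 2026) and on Gibbs samplers with control variates (Lin et al., 2026) also concerns approximate chains.

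Exact subsampling methods exist for other classes of targets (Maclaurin and Adams, 2014; Bierkens et al., 2019; Cornish et al., 2019; Prado et al., 2024). Their guarantees of sublinear cost rely on the posterior concentrating near the point at which the control variate is built. Zhang and De Sa (2019) and Zhang et al. (2020) compare minibatch and full-data chains without that assumption. Their batch sizes, however, are governed by bounds on the uncentred likelihood terms, and are not sublinear for moves on the posterior scale. Topic models raise further difficulties. The posterior is multimodal, its density may be unbounded at the boundary, and the topics need not be identifiable. The right step size also depends on the latent number of words in each topic.

In this paper we show that the goal of Barile and Nemeth (2024) can be reached with no bias. We construct a reversible chain that is as efficient per sweep as the full-data Gibbs sampler, up to an absolute constant (Theorem 1). The control variate changes the cost of simulating this chain but not its law, so it can follow the chain freely. At stationarity, and with document lengths bounded, a sweep then reads of order $\sqrt{KWN}+KW$ documents with first-order control variates, up to logarithms. Higher orders replace $\sqrt N$ by any positive power of $N$ (Theorem 2). To our knowledge, this is the first exact sampler for latent Dirichlet allocation with a proved polynomial saving in data access over the Gibbs sampler that needs no assumption on the posterior.

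## 2 An Exact Markov Chain for the Topics

Let $K,W\ge2$. The corpus has $D$ documents, and document $i$ consists of words $w_{i1},\ldots,w_{im_i}$, with $1\le m_i\le m$. Word $w$ occurs $y_{iw}$ times in document $i$ and $N_w$ times in total. We write $N=\sum_wN_w$ and $d=KW$.

The topics $\omega_1,\ldots,\omega_K\in\Delta_W$ are the rows of a matrix $\omega$. They have independent $\operatorname{Dir}(\beta,\ldots,\beta)$ priors, where $\beta>0$ is arbitrary. The topic assignments $z_i\in\{1,\ldots,K\}^{m_i}$ are independent across documents, with known probabilities $p_i(z_i)$. We assume that
$$p_i(z_i)\le\kappa\,p_i(z_i')\quad\text{whenever }z_i\text{ and }z_i'\text{ differ in one position.}\tag{1}$$
Latent Dirichlet allocation with $\operatorname{Dir}(\alpha,\ldots,\alpha)$ topic proportions satisfies (1) with $\kappa=1+(m-1)/\alpha$. The posterior $\pi$ is proportional to the prior times
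$$L(\omega)=\prod_{i=1}^D\ell_i(\omega),\qquad\ell_i(\omega)=\sum_{z_i}p_i(z_i)\prod_{t=1}^{m_i}\omega_{z_{it}w_{it}}.$$

Let $n_{kw}(z)$ count the occurrences of word $w$ assigned to topic $k$, and let $n_k=\sum_wn_{kw}$. Our benchmark is the full-data Gibbs sampler $G$. It draws $z$ given $\omega$ and then draws each $\omega_k$ from $\operatorname{Dir}(\beta+n_{k1},\ldots,\beta+n_{kW})$. The second draw is the normalized full-data Cox–Ingersoll–Ross update with an infinite stepsize.

Define
$$s_w=\sum_k\omega_{kw},\qquad r_{kw}=\frac{\omega_{kw}}{s_w},\qquad R_k=\sum_wN_wr_{kw}.$$
Each column $r_w$ of the matrix $r$ lies in $\Delta_K$. Put $\beta'=(W-1)\beta$ and $J=\lceil\log_2(N+1)\rceil$. One step of our chain $P$ is as follows.

1. Draw a topic $k$, a word $w$ and a scale $M\in\{(4+W\beta)2^j:0\le j<J\}$, independently and uniformly. Let $\chi(\omega)=\exp\{-R_k(\omega)/(2\kappa M)\}$. With probability $1-\chi(\omega)$, stay at $\omega$ and call the step *idle*.

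2. Otherwise draw $\sigma\in\{\frac12,\beta\wedge\frac12\}$ and $\sigma'\in\{\frac12,\beta'\wedge\frac12\}$ by independent fair coins. Let $\nu$ be the measure on $(0,\pi/2)$ with density $\nu(\tau)=\sin^{2\sigma-1}\tau\,\cos^{2\sigma'-1}\tau$. Write $\omega_{kw}=\sin^2\tau$ and $h=32/\sqrt M$. Draw $u$ uniformly from $[\tau-h,\tau]$, and draw $\tau'$ from $\nu$ conditioned on $[u,u+h]$. Form $\omega'$ by setting $\omega'_{kw}=\sin^2\tau'$ and rescaling the rest of row $k$ so that the row sums to one.

3. Move to $\omega'$ with the probability $\psi(\omega')/\{\psi(\omega)+\psi(\omega')\}$ of Barker (1965), where
$$\psi(\omega)=\chi(\omega)\,\omega_{kw}^{\beta-\sigma}(1-\omega_{kw})^{\beta'-\sigma'}L(\omega).$$

A *sweep* consists of $dJ$ steps. The scale $M$ is a guess at the size of topic $k$, and $\chi$ discards guesses that are much too small. The singular choices of $\nu$ handle entries close to zero. Only step 3 needs the documents.

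### 2.1 Control variate-based algorithm

Fix an order $q\ge1$. A *read* retrieves one document and evaluates $g_i=\log\ell_i$, with its derivatives up to order $q$, at a bounded number of points. By homogeneity in each column,
$$\log L(\omega)=\sum_wN_w\log s_w+\sum_ig_i(r).$$
The first sum needs no reads. The second is smooth up to the boundary, so we build the control variate for it.

An *anchor* is any matrix $\hat r$ with columns in $\Delta_K$. Let $T_i$ be the Taylor polynomial of $g_i$ of degree $q$ at $\hat r$. We store only $\sum_iT_i$, which has $O(d^q)$ coefficients. For $q=1$, its gradient is given by the expected topic–word counts at the anchor, divided by $\hat r_{kw}$. With $r'=r(\omega')$, we have
$$\Delta:=\log\frac{\psi(\omega')}{\psi(\omega)}=\Delta_0+\sum_ie_i,\qquad e_i=(g_i-T_i)(r')-(g_i-T_i)(r),$$
where $\Delta_0$ is available without reads. For a matrix $\zeta$, let $|\zeta|_i=\sum_wy_{iw}\|\zeta_w\|_1$.

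**Lemma 1.** *With $a_i=|r'-r|_i$ and $b_i=|r-\hat r|_i$,*
$$|e_i|\le c_i:=\{3(q+1)\kappa\}^{q+1}a_i(a_i+b_i)^q.$$

Each $c_i$ is a combination of the products $y_{iv_0}\cdots y_{iv_q}$, with non-negative coefficients that do not depend on $i$. In the initial pass we record, for each tuple $(v_0,\ldots,v_q)$, the sum of these products and an alias table for them. We can then compute $\bar c=\sum_ic_i$, and draw $i$ with probability $c_i/\bar c$, without reads. Taylor control variates appear in Bardenet et al. (2017), and Cornish et al. (2019) combine them with alias tables.

**Lemma 2.** *Step 3 can be carried out exactly with at most $\min\{D,\,e(\bar c+\bar c^2)\}$ reads in expectation.*

The proof uses the two-coin algorithm of Gonçalves et al. (2017) to drive a gambler's ruin walk. Stumpf-Fétizon and Gonçalves (2025) also assemble a Barker coin from easier coins at quadratic cost, by recursive merging.

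Because the decision is exact, the chain has kernel $P$ however the anchor is chosen from the past. We use the following rule, with
$$\delta^{-2}=(1+N/d)^{1/(q+1)}.$$

**Refresh rule.** Start with $\hat r=r$. After each step, for every word with $\|\sqrt{r_w}-\sqrt{\hat r_w}\|_2>\delta$, set $\hat r_w=r_w$ and update $\sum_iT_i$. Square roots are taken entrywise.

Refreshing word $w$ takes at most $N_w$ reads, since only the documents containing it are affected. Apart from reads, a step takes $O(d^{q+1})$ arithmetic operations for fixed $q$. The tables have $O(Dm^{q+1}+W^{q+1})$ entries and never change. No topic assignments are stored.

### 2.2 Theoretical analysis

For a $\pi$-reversible kernel $Q$ and $f\in L^2(\pi)$, the Dirichlet form is
$$\mathcal E_Q(f)=\tfrac12\iint\{f(\omega')-f(\omega)\}^2\,\pi(d\omega)\,Q(\omega,d\omega').$$
For the Gibbs sampler, $\mathcal E_G(f)=\mathbb E\operatorname{Var}(f\mid z)$.

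**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For every model satisfying (1), every $\beta>0$ and every corpus, $P$ is $\pi$-reversible and*
$$dJ\,\mathcal E_P(f)\ge c_0\,\mathcal E_G(f)\qquad\text{for all }f\in L^2(\pi).$$

The proof is in Appendix 1 of the Supplementary Material. Let $v(f,Q)\in[0,\infty]$ be the asymptotic variance of ergodic averages of $f$ under $Q$.

**Corollary 1.1.** *In the setting of Theorem 1, the right spectral gaps satisfy $dJ\operatorname{gap}(P)\ge c_0\operatorname{gap}(G)$, and*
$$\frac{v(f,P)}{dJ}\le\frac2{c_0}\,v(f,G)\qquad\text{for all }f\in L^2(\pi).$$

The second inequality remains informative when label switching makes both gaps very small. Any predictive probability that the Gibbs sampler estimates well is estimated equally well, up to a constant, from the same number of sweeps.

To state the cost, let
$$\Lambda=\log\{(N+1)(W+4/\beta)\},\qquad\Gamma_q=m^{2q}\kappa^{2q+8}\Lambda^3.$$

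**Theorem 2.** *Assume (1), start the chain from $\pi$, and use control variates of order $q$ with the refresh rule. For every corpus, the expected number of reads in the first $T$ sweeps is at most*
$$D+T\cdot C_q\,\Gamma_q\,KW\Big(1+\frac N{KW}\Big)^{1/(q+1)},$$
*where $C_q$ depends only on $q$.*

If the initial law has density at most $B$ with respect to $\pi$, the bound is multiplied by $B$. Sparsity of the topic prior enters only through $\log(1/\beta)$.

The proof, in Appendix 2, balances two costs. Keeping each column within $\delta$ of its anchor makes the acceptance decisions cost about $d+N\delta^{2q}$ reads per sweep. A stationary reversible chain moves at most diffusively, whatever its target, so the refreshes cost about $d/\delta^2$. This second fact replaces the usual assumption of posterior concentration.

## 3 Application to Latent Dirichlet Allocation

Theorems 1 and 2 apply to latent Dirichlet allocation with $\kappa=1+(m-1)/\alpha$. When the posterior does concentrate, first-order control variates give a stronger bound. Define
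$$\xi(r,r^*)=\min_\varsigma\sum_wN_w\|r_w-\varsigma r^*_w\|_1^2,\qquad V=\inf_{r^*}\mathbb E_\pi\,\xi(r,r^*),$$
where $\varsigma$ ranges over permutations of the topics and $r^*$ over anchors. The model is symmetric in the topics, so an anchor and its control variate can be relabelled without reads.

**Theorem 3.** *Consider latent Dirichlet allocation, take $q=1$, and start the chain from $\pi$. Keep the initial anchor throughout, relabelling it before each step to attain the minimum in $\xi(r,\hat r)$.*

*(i) After the initial pass, the expected number of reads per sweep is at most $C\,\Gamma_1(KW+V)$, where $C$ is an absolute constant.*

*(ii) Fix $K,W,\alpha,\beta$, a document length $m\ge3$, and linearly independent topics $\omega^0_1,\ldots,\omega^0_K$, which may have zero entries. If the documents are drawn independently from this model, the expected number of reads per sweep, averaged over the corpus, is $O(\log^4D)$ as $D\to\infty$. The implied constant depends on the fixed model.*

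Part (ii) is, up to logarithms, the saving by a factor of the data size that motivated Barile and Nemeth (2024). Here it holds for an exact sampler, with latent assignments, and on the boundary of the simplex. The proof is in Appendix 3.

These results have three limitations. First, they compare with the Gibbs sampler and do not bound its mixing time or the cost of a cold start. Second, the factor $\Gamma_q$ is large, so they concern orders of growth, and we report no experiments. Third, a read is an exact likelihood calculation. For latent Dirichlet allocation it can be done by a recursion over the $\binom{m+K}K$ vectors of topic counts, which also gives the exact draw of $z_i$ required by $G$. This is polynomial in $m$ for fixed $K$ and in $K$ for fixed $m$, but not in both; see also Maennel (2020). If the assignments instead follow a known Markov chain with initial and transition probabilities at least $\epsilon$, then (1) holds with $\kappa=\epsilon^{-2}$, and for fixed $q$ a read takes time polynomial in both.

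---

# Supplementary Material

Appendix 1 proves the comparison with the Gibbs sampler, Appendix 2 the cost bound for arbitrary corpora, and Appendix 3 the bound for concentrated posteriors. The symbol $\lesssim$ hides an absolute constant in Appendix 1, and a constant depending only on $q$ afterwards.

## A Appendix 1

### Comparison with the Gibbs sampler

For any positive matrix $\omega$, normalized or not, give $z$ the law proportional to its term in $L(\omega)$. By (1),
$$\kappa^{-1}r_{kw_{it}}\le\mathbb P(z_{it}=k\mid\omega,\text{all other assignments})\le\kappa\,r_{kw_{it}}.$$
The same bounds hold conditionally on any subset of the other assignments. Reveal the assignments one at a time and use $1-e^{-1/M}\ge1/(2M)$. This gives
$$\mathbb E[e^{-n_k/M}\mid\omega]\le\prod_{i,t}\Big(1-\frac{r_{kw_{it}}}{2\kappa M}\Big)\le\chi(\omega).\tag{2}$$
Summing the marginal bounds gives
$$\mathbb E[n_k\mid\omega]\le\kappa R_k,\qquad\frac{\partial\log L}{\partial\omega_{kv}}=\frac{\mathbb E[n_{kv}\mid\omega]}{\omega_{kv}}\ge\frac{N_v}{\kappa s_v}.\tag{3}$$

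Given $(M,\sigma,\sigma')$, the proposal density in step 2 is
$$Q(\tau,\tau')=\frac{\nu(\tau')}h\int\frac{\mathbf 1\{\tau,\tau'\in[u,u+h]\}}{\nu([u,u+h])}\,du,$$
so $\nu(\tau)Q(\tau,\tau')$ is symmetric. For a non-negative function $p$ on $(0,\pi/2)$, define
$$\mathcal D_M(p,f)=\tfrac12\,\mathbb E_{\sigma,\sigma'}\iint\{f(\tau)-f(\tau')\}^2\min\{p(\tau)Q(\tau,\tau'),\,p(\tau')Q(\tau',\tau)\}\,d\tau\,d\tau'.$$
As a function of $p$, this is increasing, homogeneous and superadditive. We use these properties to pass from beta distributions to their mixtures, as in the localization arguments of Chen and Eldan (2022).

**Lemma 3.** *Let $a-\beta$ and $b-\beta'$ be non-negative integers, let $A=a+b$, and suppose $\max(A,4)\le M\le2A+4$. If $p$ is the density of $\tau$ when $\sin^2\tau\sim\operatorname{Beta}(a,b)$, then $\operatorname{Var}_p(f)\lesssim\mathcal D_M(p,f)$ for all $f\in L^2(p)$.*

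*Proof.* Take $\sigma=a\wedge\frac12$ and $\sigma'=b\wedge\frac12$. Step 2 selects this pair with probability at least $1/4$, and likewise the pair $(\frac12,\frac12)$. Put $a_0=a-\sigma$ and $b_0=b-\sigma'$. Then $p=g\nu$, where
$$g\propto\sin^{2a_0}\tau\,\cos^{2b_0}\tau,\qquad-(\log g)''=\frac{2a_0}{\sin^2\tau}+\frac{2b_0}{\cos^2\tau}.$$
The function $g$ is maximal at the point $\tau^*$ with $\sin^2\tau^*=a_0/(a_0+b_0)$; take $\tau^*=0$ if $g$ is constant. Let $I$ and $I^+$ be the sets of points of $(0,\pi/2)$ within $h/4$ and $2h$ of $\tau^*$, respectively.

*Height of the mode.* We claim that
$$g(\tau^*)\,\nu(I^+)\lesssim1.\tag{4}$$
This is clear if $g$ is constant. Otherwise we may assume by symmetry that $a_0\le b_0$, so that $b_0>0$, $\sigma'=\frac12$ and $\tau^*\le\pi/4$. Let $I'=[\tau^*,\tau^*+1/(4\sqrt M)]\subset[0,\pi/3]$.

Either $\nu$ is Lebesgue measure, or $\tau^*=0$ and $\nu$ has a decreasing density. In both cases $\nu(I^+)\lesssim\nu(I')$. On $I'$ we have $-(\log g)''\le2(a_0+b_0)+8b_0\le10M$, and $(\log g)'(\tau^*)=0$. Hence $g\ge e^{-5/16}g(\tau^*)$ on $I'$. Since $\int g\,d\nu=1$, (4) follows.

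*The centre.* For $\tau,\tau'\in I$, the window contains $\tau'$ with probability at least $1/2$, and its $\nu$-measure is at most $\nu(I^+)$. Therefore
$$\min\{p(\tau)Q(\tau,\tau'),p(\tau')Q(\tau',\tau)\}\ge\frac{\nu(\tau)\nu(\tau')\min\{g(\tau),g(\tau')\}}{2\nu(I^+)}\ge\frac{p(\tau)p(\tau')}{2g(\tau^*)\nu(I^+)}.$$
Subtract a constant from $f$ so that $\int_Ifp=0$. By (4),
$$\Big(\int_Ip\Big)\int_If^2p=\tfrac12\iint_{I\times I}\{f(\tau)-f(\tau')\}^2p(\tau)p(\tau')\lesssim\mathcal D_M(p,f).\tag{5}$$
If $A\le4$, then $M\le12$ and $h/4>\pi/2$. In that case $I$ is the whole interval and the proof is complete.

*The tails.* Suppose $A>4$. Then $M\le3A$ and $-(\log g)''\ge2A-2\ge A$. At most one of $\sigma,\sigma'$ is below $\frac12$, and the density $\nu$ is non-increasing away from $\tau^*$.

For $\tau\notin I$ and $s\in[h/8,h/4]$, let $\tau_s$ be $\tau$ moved a distance $s$ towards $\tau^*$. Then
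$$p(\tau)\le e^{-As^2/2}p(\tau_s)\le e^{-8/3}p(\tau_s)\le\tfrac14p(\tau_s).$$
For fixed $s$, the map $\tau\mapsto\tau_s$ is injective and preserves length. It follows that $\int_Ip\ge3/4$ and
$$\int_{I^c}f^2p\le2\int_{I^c}\{f(\tau)-f(\tau_s)\}^2p(\tau)\,d\tau+\tfrac12\int f^2p.$$
For the pair $(\frac12,\frac12)$ we have $Q(\tau,\tau')\ge1/(2h)$ whenever $|\tau-\tau'|\le h/2$. The first term on the right, averaged over $s$, is therefore $\lesssim\mathcal D_M(p,f)$. Combining this with (5) gives $\int f^2p\lesssim\mathcal D_M(p,f)$. ∎

*Proof of Theorem 1.* Fix $(k,w,M)$. Let $\mathcal F$ consist of the other topics and the ratios $\omega_{kv}/(1-\omega_{kw})$ for $v\ne w$. The step leaves $\mathcal F$ unchanged.

Under the prior, $\omega_{kw}\sim\operatorname{Beta}(\beta,\beta')$ independently of $\mathcal F$. Hence $\chi\,\pi(\tau\mid\mathcal F)\propto\psi\,\nu$. Put $X=\chi(\omega)\pi(\tau\mid\mathcal F)Q(\tau,\tau')$, and let $X'$ be the same expression with $\omega$ and $\omega'$ exchanged. Then $X'/X=\psi(\omega')/\psi(\omega)$, so the probability flow from $\tau$ to $\tau'$ is
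$$\frac{XX'}{X+X'}\ge\tfrac12\min(X,X').$$
The flow is symmetric, which proves reversibility. The Dirichlet form of this step satisfies
$$\mathcal E_{k,w,M}(f)\ge\tfrac12\,\mathbb E\,\mathcal D_M\big(\chi\,\pi(\cdot\mid\mathcal F),f\big).$$

For each $z$, let $M(z)$ be the smallest scale that is at least $A=W\beta+n_k(z)$. It exists by the choice of $J$, and $\max(A,4)\le M(z)\le2A+4$. By (2),
$$\chi(\omega)\,\pi(\tau\mid\mathcal F)\ge e^{-1}\sum_{z:M(z)=M}\pi(z\mid\mathcal F)\,\pi(\tau\mid z,\mathcal F).$$
Given $z$ and $\mathcal F$, the law of $\sin^2\tau$ is $\operatorname{Beta}(\beta+n_{kw},\beta'+n_k-n_{kw})$. Superadditivity and Lemma 3 now give
$$\mathbb E\operatorname{Var}(f\mid z,\mathcal F)\lesssim\sum_M\mathcal E_{k,w,M}(f).\tag{6}$$

Given $z$, write $\omega_{kw}=\theta_{kw}/\sum_v\theta_{kv}$ with independent $\theta_{kw}\sim\operatorname{Gamma}(\beta+n_{kw},1)$. Let $\theta_{-kw}$ denote all of these variables except $\theta_{kw}$. The Efron–Stein inequality gives
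$$\mathcal E_G(f)\le\sum_{k,w}\mathbb E\operatorname{Var}(f\mid z,\theta_{-kw}).$$
Since $\mathcal F$ is a function of $\theta_{-kw}$, each term is at most the left side of (6). Finally, $\sum_{k,w,M}\mathcal E_{k,w,M}=dJ\,\mathcal E_P$. ∎

*Proof of Corollary 1.1.* The gap is the infimum of $\mathcal E(f)/\operatorname{Var}_\pi(f)$, which gives the first claim. For the second, the spectral theorem gives $v(f,Q)=2S_Q-\operatorname{Var}_\pi(f)$, where
$$S_Q=\sup_g\{2\operatorname{Cov}_\pi(f,g)-\mathcal E_Q(g)\}.$$
Theorem 1 gives $S_P\le(dJ/c_0)S_G$. Since $\mathcal E_G\le\operatorname{Var}_\pi$, we have $S_G\ge\operatorname{Var}_\pi(f)$, and so $S_G\le v(f,G)$. ∎

## B Appendix 2

### Exact acceptance decisions

*Proof of Lemma 1.* The function $\ell_i$ is a multilinear form with positive coefficients, evaluated at the columns $r_{w_{i1}},\ldots,r_{w_{im_i}}$. By (1), replacing an argument in $\Delta_K$ by a vertex of $\Delta_K$ multiplies its value by at most $\kappa$. Expanding the form gives, for any complex matrix $\zeta$,
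$$\Big|\frac{\ell_i(r+\zeta)}{\ell_i(r)}-1\Big|\le\prod_t(1+\kappa\|\zeta_{w_{it}}\|_1)-1\le e^{\kappa|\zeta|_i}-1.$$
For $\kappa|\zeta|_i\le1/3$ this is below $1/2$. There $g_i(r+\zeta)-g_i(r)$ is analytic, with modulus at most one.

Apply Cauchy's estimate to $\zeta=\sum_{j=0}^q\lambda_j\zeta^{(j)}$ on the polydisc with radii $\{3(q+1)\kappa|\zeta^{(j)}|_i\}^{-1}$. This gives
$$\big|\nabla^{q+1}g_i(r)[\zeta^{(0)},\ldots,\zeta^{(q)}]\big|\le\{3(q+1)\kappa\}^{q+1}\prod_{j=0}^q|\zeta^{(j)}|_i$$
throughout the convex set of matrices with columns in $\Delta_K$. Every point of the segment from $r$ to $r'$ is within $a_i+b_i$ of $\hat r$ in the seminorm $|\cdot|_i$. By Taylor's theorem, the derivative of $g_i-T_i$ in the direction $r'-r$ is at most $c_i$ in modulus on that segment. Integrating proves the claim. ∎

*Proof of Lemma 2.* If $\bar c=0$, then $\Delta=\Delta_0$ is known. If $e(\bar c+\bar c^2)>D$, read every document. Otherwise let $H=\lceil\bar c\rceil$ and generate a sign as follows.

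1. Propose $\epsilon\in\{1,-1\}$, with odds $e^{\Delta_0/H}$ in favour of $1$.
2. Draw a $\operatorname{Poisson}(\bar c/H)$ number of documents, independently with probabilities $c_i/\bar c$. Each draw vetoes the proposal independently with probability $(c_i-\epsilon e_i)/(2c_i)$.
3. Return $\epsilon$ if there is no veto, and otherwise start again.

The probability of no veto is $\exp\{-(\bar c-\epsilon\sum_ie_i)/(2H)\}\ge e^{-1}$. The returned sign therefore has odds $e^{\Delta/H}$. By Wald's identity, it costs at most $e\bar c/H$ reads in expectation.

Add independent signs until their sum reaches $H$ or $-H$, and accept in the first case. By the gambler's ruin formula, the acceptance probability is $e^\Delta/(1+e^\Delta)$. The expected number of signs is $H\tanh(\Delta/2)/\tanh\{\Delta/(2H)\}\le H^2$, with the value $H^2$ at $\Delta=0$. Wald's identity now bounds the expected number of reads by $e\bar cH\le e(\bar c+\bar c^2)$. ∎

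### The cost of one step

Let $\Theta=\kappa^3\Lambda$. For a proposal $\omega'$, put
$$\eta_v=\big\|\sqrt{r'_v}-\sqrt{r_v}\big\|_2,\qquad\rho^2=\sum_vN_v\eta_v^2.$$

**Lemma 4.** *Suppose $\omega\sim\pi$. Outside an event of probability $\lesssim1/N$, a step is either idle or satisfies*
$$h^2R_k\lesssim\Theta\qquad\text{and}\qquad\rho^2\lesssim\Theta.\tag{7}$$

*Proof.* Fix $(k,w,M)$, and let $S$ be $\{w\}$ or its complement. Write $\omega_k(S)=\sum_{v\in S}\omega_{kv}$, and define
$$\phi_v=\frac{\omega_{kv}\mathbf 1\{v\in S\}}{\omega_k(S)},\qquad U_S=\sum_{v\in S}N_v\min\Big\{1,\frac{\phi_v}{Ms_v}\Big\}.$$
For $v\in S$, the proposal changes $\sqrt{\omega_{kv}}$ by at most $h\sqrt{\phi_v}$. Non-zero vectors satisfy $\|x/\|x\|-x'/\|x'\|\|\le2\|x-x'\|/\|x\|$, so $\eta_v^2\le\min\{2,4h^2\phi_v/s_v\}$. Hence
$$\rho^2\lesssim U_{\{w\}}+U_{\{w\}^c}.\tag{8}$$

We bound $U_S$ by a change of measure, using the beta identity behind stick-breaking (Sethuraman, 1994). Let $X\sim\operatorname{Beta}(1,W\beta)$ be independent of $\omega$. Obtain $\omega^X$ by replacing row $k$ with $(1-X)\omega_k+X\phi$.

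Under the prior, this keeps the proportions within $S$ and within its complement, and raises the first beta parameter of $\omega_k(S)$ by one. The law of $\omega^X$ then has density $W\omega_k(S)/|S|\le W$ with respect to the prior. Consequently, when $\omega\sim\pi$,
$$\mathbb E\{L(\omega^X)/L(\omega)\}\le W.\tag{9}$$
Since $M\ge\max(4,W\beta)$, the event $1/M\le X\le2/M$ has probability at least $e^{-4}W\beta/M$. On this event, pass from $\omega$ to $\omega^X$ in two stages.

First multiply row $k$ by $1-X$. By Jensen's inequality and (3), this multiplies $L$ by
$$\mathbb E[(1-X)^{n_k}\mid\omega,X]\ge e^{-4\kappa R_k/M}.$$
Then add $\lambda\phi$ to row $k$, with $\lambda$ increasing from $0$ to $X$. The sum of column $v$ is at most $s_v+\lambda\phi_v$. By (3), $\log L$ increases by at least
$$\kappa^{-1}\sum_vN_v\log\{1+\phi_v/(Ms_v)\}\ge U_S/(2\kappa).$$

Substituting into (9) yields
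$$\mathbb E_\pi\exp\Big(\frac{U_S}{2\kappa}-\frac{4\kappa R_k}M\Big)\le\frac{e^4M}\beta\le e^{4+\Lambda}.$$
For each of the two sets $S$, the exponent exceeds $2\Lambda$ with probability at most $e^{4-\Lambda}$. The probability that the step is not idle and $R_k/M>2\kappa\Lambda$ is at most $e^{-\Lambda}$. Outside these three events, a step that is not idle has $R_k/M\le2\kappa\Lambda$ and $U_S\le20\kappa^3\Lambda$. Now use (8) and $e^{-\Lambda}\le1/N$. ∎

**Lemma 5.** *Suppose $\omega\sim\pi$ and the anchor is determined before the step. Let $\xi_q=\sum_vN_v\|r_v-\hat r_v\|_1^{2q}$. The expected number of reads in step 3 is*
$$\lesssim\frac{\Gamma_q}{dJ}\,(d+\mathbb E\,\xi_q).$$

*Proof.* The exceptional event of Lemma 4 is determined before step 3. By Lemma 2 it contributes $\lesssim D/N\le1$. Consider, then, a step satisfying (7).

Let $\epsilon_v=|r'_{kv}-r_{kv}|$. Only row $k$ of $\omega$ changes, so $\|r'_v-r_v\|_1=2\epsilon_v$. Also,
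$$\epsilon_v\le2\eta_v,\qquad\epsilon_v\le2\sqrt{r_{kv}}\,\eta_v+\eta_v^2.$$
Since $a_i\le2m$ and $\sum_ia_i^2\le4m\sum_vN_v\epsilon_v^2$, we obtain
$$\sum_ia_i^{q+1}\lesssim m^q\Theta.\tag{10}$$

Define $B_v=N_v^{-1}\sum_iy_{iv}b_i^q$, with $B_v=0$ if $N_v=0$. Then $B_v\le(2m)^q$ and
$$\sum_ia_ib_i^q=2\sum_vN_v\epsilon_vB_v.$$
Put $Y_{kv}=N_vr_{kv}B_v^2$ and $Y_k=\sum_vY_{kv}$. For any set $S$ of words, the Cauchy–Schwarz inequality gives
$$\sum_{v\in S}N_v\epsilon_vB_v\le2\rho\Big(\sum_{v\in S}Y_{kv}\Big)^{1/2}+(2m)^q\rho^2.\tag{11}$$
We use (11) for $S=\{w\}$. If $\omega_{kw}>1/2$, we also use it for the complement, noting that $Y_k\le2\omega_{kw}Y_k$.

If $\omega_{kw}\le1/2$, the other entries of row $k$ are multiplied by a factor $\lambda$ with
$$|\lambda-1|\le2|\omega'_{kw}-\omega_{kw}|\le4h\sqrt{\omega_{kw}}+2h^2.$$
For $v\ne w$,
$$\epsilon_v=\frac{r_{kv}(1-r_{kv})|\lambda-1|}{1-r_{kv}+\lambda r_{kv}}\le r_{kv}|\lambda-1|,$$
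and therefore
$$\sum_{v\ne w}N_v\epsilon_vB_v\le4h\sqrt{\omega_{kw}R_kY_k}+2h^2R_k(2m)^q.$$
In either case, (7) and (10) give
$$\bar c^2\lesssim\kappa^{2q+2}\big\{\Theta(Y_{kw}+\omega_{kw}Y_k)+m^{2q}\Theta^2\big\}.\tag{12}$$

The array $(Y_{kv})$ is determined before the step. By Jensen's inequality, applied twice,
$$\sum_{k,w}(Y_{kw}+\omega_{kw}Y_k)=2\sum_vN_vB_v^2\le2m\sum_ib_i^{2q}\le2m^{2q}\xi_q.$$
Average (12) over the uniform choice of $(k,w)$, and apply Lemma 2 with $\bar c+\bar c^2\le1+2\bar c^2$. The expected number of reads is $\lesssim m^{2q}\kappa^{2q+2}\Theta^2(1+\mathbb E\,\xi_q/d)$. Since $J\lesssim\Lambda$, the result follows. ∎

### The cost of refreshing

The next lemma uses the forward–backward martingale decomposition of Lyons and Zheng (1988), in the discrete form of Naor et al. (2006).

**Lemma 6.** *Let $X_0,\ldots,X_n$ be a stationary reversible Markov chain with kernel $P$. Let $\Phi$ be a bounded map into a Euclidean space, and put $\gamma=\mathbb E\|\Phi(X_1)-\Phi(X_0)\|^2$. Let $\mathcal N$ be the largest number of disjoint intervals $(a,b]\subset(0,n]$ with $\|\Phi(X_b)-\Phi(X_a)\|>\delta$. Then $\mathbb E\,\mathcal N\le36n\gamma/\delta^2$.*

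*Proof.* Define
$$Z_t=\Phi(X_t)-\Phi(X_{t-1}),\qquad F_t^\pm=\Phi(X_{t\pm1})-P\Phi(X_t).$$
The $F_t^+$ are martingale differences. By reversibility, the $F_t^-$ are martingale differences in reversed time. Both have second moment at most $\gamma$. Since $F_t^+-F_t^-=Z_{t+1}+Z_t$,
$$2\{\Phi(X_b)-\Phi(X_a)\}=Z_{a+1}+Z_b+\sum_{a<t<b}F_t^+-\sum_{a<t<b}F_t^-.$$
On each interval counted by $\mathcal N$, one of these four terms has norm above $\delta/2$. The expected number of $t$ with $\|Z_t\|>\delta/2$ is at most $4n\gamma/\delta^2$.

For either martingale, consider the successive times at which it moves more than $\delta/4$ from its value at the previous such time. Every interval with an increment above $\delta/2$ contains one of these times. Increments between stopping times are orthogonal, so the expected number of these times is at most $16n\gamma/\delta^2$. Adding the three bounds proves the lemma. ∎

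*Proof of Theorem 2.* The initial pass takes $D$ reads. By Lemma 2, each step has law $P$ conditionally on the entire past. The chain is therefore stationary and reversible.

The refresh rule ensures that $\|r_v-\hat r_v\|_1\le2\delta$ before every step. Hence $\xi_q\le N(2\delta)^{2q}\lesssim d/\delta^2$. By Lemma 5, the acceptance decisions cost $\lesssim\Gamma_qd/\delta^2$ reads per sweep.

Apply Lemma 6 with $\Phi=\sqrt{r_v}$ and $n=TdJ$, and write $\gamma_v$ for the corresponding $\gamma$. Each refresh of word $v$ ends an interval of the kind counted there. Since $\rho^2\le2N$ always, Lemma 4 gives $\sum_vN_v\gamma_v\lesssim\Theta$. The expected cost of all refreshes is therefore at most
$$\sum_vN_v\frac{36\,TdJ\,\gamma_v}{\delta^2}\lesssim\frac{TdJ\,\Theta}{\delta^2}\lesssim\frac{T\,\Gamma_q\,d}{\delta^2}.$$
Substituting the value of $\delta$ completes the proof. ∎

## C Appendix 3

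### Concentrated posteriors

*Proof of Theorem 3.* (i) The function $\sqrt\xi$ satisfies the triangle inequality. The current and initial states both have law $\pi$, so $\mathbb E\,\xi(r,\hat r)\le4V$ at every step. Apply Lemma 5 with $q=1$.

(ii) Since $\Gamma_1=O(\log^3D)$, it suffices to show that $\mathbb EV=O(\log D)$. Let $p_\omega$ be the law of one document. Constants below may depend on the fixed model.

*Identifiability.* We use the third-moment structure of Anandkumar et al. (2012). Put $\mu_j=\sum_k\omega_k^{\otimes j}$. Up to known constants, the laws of the first one, two and three words are
$$\alpha\mu_1,\qquad\alpha^2\mu_1^{\otimes2}+\alpha\mu_2,\qquad\alpha^3\mu_1^{\otimes3}+3\alpha^2\operatorname{Sym}(\mu_1\otimes\mu_2)+2\alpha\mu_3,$$
where $\operatorname{Sym}$ averages over permutations of the indices. Thus $\mu_3$ is a polynomial function of $p_\omega$.

Choose vectors $u_l$ with $\langle u_l,\omega_k^0\rangle=\mathbf 1\{k=l\}$, and suppose $\mu_3(\omega)=\mu_3(\omega^0)$. Contracting twice with $u_l$ shows that each $\omega_l^0$ lies in the span of the $\omega_k$, which are therefore linearly independent. Contracting once gives
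$$\sum_k\langle u_l,\omega_k\rangle\,\omega_k^{\otimes2}=(\omega_l^0)^{\otimes2}.$$
Comparing ranks shows that exactly one coefficient is non-zero. Both vectors lie in the simplex, so $\omega_l^0$ equals the corresponding $\omega_k$. Hence $\omega$ is a relabelling of $\omega^0$.

The derivative of $\mu_3$ at $\omega^0$ is also injective. If it vanishes in a direction with rows $\zeta_k$, contracting twice with $u_l$ gives $\zeta_l+2\langle u_l,\zeta_l\rangle\omega_l^0=0$. Applying $u_l$ once more gives $\langle u_l,\zeta_l\rangle=0$, and so $\zeta_l=0$. Use this near the relabellings of $\omega^0$, and compactness elsewhere. For all $\omega$, we obtain
$$\min_\varsigma\|\omega-\varsigma\omega^0\|\le C\,\|p_\omega-p_{\omega^0}\|_1.\tag{13}$$

*Concentration.* Let $\hat p$ be the empirical law of the documents. The density of $\pi$ with respect to the prior is $Z^{-1}\exp\{-D\operatorname{KL}(\hat p\,\|\,p_\omega)\}$ for a constant $Z$. The relative entropy of $\pi$ with respect to the prior is non-negative, so
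$$D\,\mathbb E_\pi\operatorname{KL}(\hat p\,\|\,p_\omega)\le-\log Z.$$
Consider the set of $\omega$ with $\omega_{kw}\ge(1-1/N)\omega_{kw}^0+1/(2NW)$ for all $k,w$. Its volume, and the prior density on it, are both at least $N^{-C}$. On this set, $L(\omega)\ge(1-1/N)^NL(\omega^0)\ge L(\omega^0)/4$. Hence
$$-\log Z\le D\operatorname{KL}(\hat p\,\|\,p_{\omega^0})+O(\log D).$$
Bounding relative entropy by the chi-squared divergence gives $\mathbb E\{D\operatorname{KL}(\hat p\,\|\,p_{\omega^0})\}\le W^m$. Pinsker's inequality, the triangle inequality and (13) now yield
$$\mathbb E\,\mathbb E_\pi\min_\varsigma\|\omega-\varsigma\omega^0\|^2=O(D^{-1}\log D).$$

Words with $s_w(\omega^0)=0$ never occur. For the other words,
$$\|r_w(\omega)-\varsigma r_w(\omega^0)\|_1\le\frac2{s_w(\omega^0)}\sum_k|\omega_{kw}-(\varsigma\omega^0)_{kw}|.$$
Take $r^*=r(\omega^0)$ on these columns. Since $N=mD$, we conclude that $\mathbb EV=O(\log D)$. ∎
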